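\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Quasi-Optimality of the Dirac--Frenkel Principle\\
on Tensor Banach Spaces of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when reduced dynamics on a manifold of tensors of fixed rank is
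quasi-optimal, and how the constant depends on the order $d$. The ambient space
is a real tensor Banach space whose norms are reasonable crossnorms for every
splitting of the indices. A continuous reduction rule that is quasi-optimal
along short curves must be a linear projection, and the optimal constant
differs by at most one from the projection constant of the tangent space. In
particular, the Hartree method based on the metric projection is not
quasi-optimal in $L^p([0,1]^d)$ for $1<p<\infty$, $p\neq2$. We then find three
regimes. For the Hartree manifold the constant is bounded independently of $d$
in spaces of non-trivial type with a given type constant. For binary tree
formats of bounded rank it is always $O(d)$, but it is unbounded in these $L^p$
spaces already for ranks at most two. For the Tucker format of rank two its
largest value grows exponentially on the tensor powers of every non-Hilbert
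space of dimension at least three. Finally, when the duality mapping and the
vector field are Lipschitz, we give a time-dependent Hartree method that obeys a
quasi-optimal error bound with constants independent of $d$, as long as this
bound stays small.
\end{abstract}

\section{Introduction}

Evolution equations in many variables are often solved by confining the
solution to a manifold $\M$ of low-rank tensors. In a Hilbert space, the
Dirac--Frenkel principle does this by projecting the vector field orthogonally
onto the tangent space. Its mathematical justification is
\emph{quasi-optimality}: for some time, the error of the reduced solution is
bounded by a multiple of the distance from the exact solution to $\M$. This was
proved by Lubich \cite{Lu} for variational approximations in quantum dynamics,
by Koch and Lubich \cite{KL1,KL2} for matrices and Tucker tensors, and in
\cite{LRSV} for hierarchical formats. Curvature estimates in infinite dimension
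are given in \cite{BEU}.

\bigskip

Falc\'o, Hackbusch and Nouy \cite{FHN} carried the principle over to tensor
Banach spaces. Their main geometric theorem states that the tangent spaces of
the Tucker manifold are complemented (see \cite{FHN2} for tree-based formats).
They define the reduced model by the metric projection or by the generalised
projection, both of which are nonlinear in general. Two matters remain open in
that theory.
\begin{enumerate}
\item[(a)] No estimate compares the reduced solution with a best approximation.
\item[(b)] The complementation is qualitative, whereas the method is meant for
tensors of large order $d$.
\end{enumerate}
Point (b) is delicate because projections in a Banach space usually have norm
larger than one, so that a product of $d$ of them can be exponentially large.
For the static truncation of tensor trains in the maximum norm and in the trace
norm, the general bounds of \cite{Sav,Os,JMSC} contain a factor of the form
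$r^{O(\log d)}$, where $r$ is the rank. Savostyanov \cite{Sav} also gives a
polynomial bound under the assumption that accurate nested interpolation sets
are available. Oblique tangent projections built by interpolation are used in
\cite{Dek}.

We therefore ask three questions. Which reduced models are quasi-optimal in a
tensor Banach space? What is the best constant? How does it grow with $d$? It
turns out that (a) and (b) are the same problem: the best local constant at
$v\in\M$ is, within one unit, the projection constant of the tangent space at
$v$. For $L^p$ norms with $1<p<\infty$ and $p\ne2$, its largest value behaves
as follows, where $\theta=|1/2-1/p|$.
\begin{center}
\begin{tabular}{ll}
Hartree manifold & bounded independently of $d$,\\
binary trees, ranks at most $r$ ($r\ge2$) & between $c_p\,d^{\theta/2}$ and $4dr^4$,\\
Tucker format, rank $(2,\dots,2)$ & exponential in $d$.
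\end{tabular}
\end{center}

The remaining sections have the following content.
\begin{itemize}
\item In Sect.~\ref{s2}, we recall two tools from Banach space theory and state
our standing assumption on the tensor norms. It is a quantitative form of the
condition on the injective norm used in \cite{FHN}.

\item In Sect.~\ref{s3}, we construct a tangent projection for every tree-based
format from projections onto the minimal subspaces that need not be nested. We
also obtain charts of explicit radius. For the Hartree manifold this radius is
an absolute multiple of $\|v\|$.

\item In Sect.~\ref{s4}, we establish the three regimes. The upper bound for
trees holds in all spaces considered here. The bound for the Hartree manifold
holds in spaces of non-trivial type and rests on a theorem of Pisier \cite{Pi}.
The exponential lower bound holds for the powers of any non-Hilbert space of
dimension at least three.

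\item In Sect.~\ref{s5}, we prove that continuous quasi-optimal rules are
linear projections and identify the best constant. We deduce that the Hartree
method of \cite{FHN} can keep an error of fixed size while the exact solutions
approach the manifold uniformly. We then prove error bounds for linear rules
with Lipschitz vector fields. These include a Hartree method with constants
independent of $d$ in $L^p$ and in the Schatten classes, for $2\le p<\infty$.
\end{itemize}

\section{Projection constants and tensor Banach spaces}\label{s2}

\subsection{Projection constants}

All spaces are real, and projections are bounded and linear unless we say
otherwise. The \emph{projection constant} of a closed subspace $U$ of a Banach
space $V$ is
\[
\lambda(U,V):=\inf\{\|P\|: P\text{ is a projection from $V$ onto }U\}.
\]
The first lemma is the classical trace duality.

\begin{lemma}\label{trace}
Let $0<\dim U<\infty$ and $0<c<\lambda(U,V)$. There are finitely many
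$x_i\in V$ and $\psi_i\in V^*$ with $\sum_i\|x_i\|\|\psi_i\|\le1$ such that
$A=\sum_i\psi_i(\cdot)x_i$ maps $U$ into $U$ and $\tr(A|_U)>c$.
\end{lemma}

\begin{proof}
The dual of the projective tensor product $V\otimes_\pi U^*$ is
$\mathcal L(V,U)$, under the pairing $\langle S,x\otimes\psi\rangle=\psi(Sx)$.
An operator $S$ is a projection onto $U$ exactly when this functional extends
the trace on $U\otimes U^*$. By the Hahn--Banach theorem, the trace has norm
$\lambda(U,V)$ on this subspace. Take an almost norming element and extend its
functionals to $V$ with the same norms.
\end{proof}

A space $X$ has \emph{type $s\in(1,2]$ with constant $\tau$} if
\[
\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^2\Big)^{1/2}
\le\tau\Big(\sum_i\|x_i\|^s\Big)^{1/s}
\]
for all finite families in $X$, where the $\varepsilon_i$ are independent
random signs. Every uniformly convex space has such a non-trivial type. The
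next result is due to Pisier \cite{Pi}; for conditional expectations on $L^p$
see also \cite{Bo,Kw}. We reproduce Pisier's argument because we need the
uniformity of the constant.

\begin{lemma}[Pisier]\label{pisier}
Let $X$ have type $s>1$ with constant $\tau$, and let $P_1,\dots,P_d$ be
commuting projections on $X$ of norm at most one. Then
\[
\Big\|\prod_{j}P_j+\sum_{j}(\id-P_j)\prod_{i\ne j}P_i\Big\|\le\Lambda(s,\tau),
\]
where $\Lambda(s,\tau)$ depends only on $s$ and $\tau$.
\end{lemma}

\begin{proof}
Fix $n$ with $\tau n^{1/s}\le n/2$. We claim that any commuting contractive
projections $E_1,\dots,E_n$ satisfy $\|\prod_i(\id-E_i)\|\le2^n-\frac12$.
Otherwise, writing $E_A=\prod_{i\in A}E_i$ and expanding the product, we find
unit vectors $x\in X$ and $\xi\in X^*$ with $(-1)^{|A|}\xi(E_Ax)>\frac12$ for
all $A$. The functional $(-1)^{|A|}\xi\circ E_A$ is larger than $\frac12$ at
$E_ix$ for $i\in A$, and smaller than $-\frac12$ for $i\notin A$. Hence
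$\|\sum_i\varepsilon_iE_ix\|>n/2$ for all signs, which contradicts the choice
of $n$.

Put $N=\sum_j(\id-P_j)$ and
$S_t=\e^{-tN}=\prod_j(\e^{-t}\id+(1-\e^{-t})P_j)$. For $t\ge0$ this is a convex
combination of commuting contractive projections. By the claim,
$B=(\id-S_t)/2$ satisfies $\|B\|\le1$ and $\|B^n\|\le1-2^{-n-1}$. A Neumann
series gives $\|(\id+S_t)^{-1}\|\le n2^n$. On the complexification of $X$, for
real $y\ne0$ and $t=\pi/|y|$,
\[
(N+iy)\int_0^t\e^{-iyt'}S_{t'}\,dt'=\id+S_t,
\qquad\text{so}\qquad \|(N+iy)^{-1}\|\le\frac{\pi n2^n}{|y|}.
\]
By the standard criterion for analytic semigroups \cite[Sect.~II.4]{EN}, $S_z$
is bounded on a sector around the positive axis, with angle and bound depending
only on $n$. Choose $b=b(n)>0$ such that $b+i[-\pi,\pi]$ lies in this sector.
The operator $S_z$ is a polynomial in $\e^{-z}$, and its linear coefficient is
\[
\sum_j(\id-P_j)\prod_{i\ne j}P_i=\frac1{2\pi}\int_{-\pi}^{\pi}\e^{b+iy}S_{b+iy}\,dy.
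\]
The lemma follows.
\end{proof}

\subsection{Tensor Banach spaces}

Let $D=\{1,\dots,d\}$ with $d\ge2$, and let $V_1,\dots,V_d$ be Banach spaces.
For each non-empty $\alpha\subset D$, let $V_\alpha$ be the completion of the
algebraic tensor product of the $V_j$, $j\in\alpha$, under some norm, with
$V_{\{j\}}=V_j$. We write $\alpha^c=D\setminus\alpha$.

\begin{definition}\label{reasonable}
We call $X=V_D$ a \emph{reasonable tensor Banach space} if, for all disjoint
non-empty $\alpha,\beta\subset D$,
\[
\|x\otimes y\|=\|x\|\|y\|\quad\text{and}\quad
\|\varphi\otimes\psi\|_{V_{\alpha\cup\beta}^*}=\|\varphi\|\|\psi\|
\]
whenever $x\in V_\alpha$, $y\in V_\beta$, $\varphi\in V_\alpha^*$ and
$\psi\in V_\beta^*$. It is \emph{uniform} if in addition
$\|\bigotimes_jS_j\|\le\prod_j\|S_j\|$ for all $S_j\in\mathcal L(V_j,V_j)$.
\end{definition}

\begin{example}
The spaces $L^p(I_1\times\dots\times I_d)$ with $1\le p<\infty$, the spaces of
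continuous functions on products of compact sets, and all injective or
projective tensor products are reasonable and uniform. The self-adjoint parts
of the Schatten classes on a product of Hilbert spaces are reasonable.
\end{example}

From now on $X$ is reasonable. Then the contraction
$\varphi\otimes\id:V_{\alpha\cup\beta}\to V_\beta$ has norm at most
$\|\varphi\|$. Hence a finite-rank operator $\sum_i\varphi_i(\cdot)a_i$ on
$V_\alpha$ acts on $X$ with norm at most $\sum_i\|\varphi_i\|\|a_i\|$, and we
use the same symbol for this action. Operators acting on disjoint sets of
indices commute.

By Auerbach's lemma, an $r$-dimensional subspace of $V_\alpha$ has a basis
$(a_i)$ and biorthogonal functionals $(\varphi_i)\subset V_\alpha^*$, all of
norm one. The \emph{Auerbach projection} $\sum_i\varphi_i(\cdot)a_i$ has norm at
most $r$, both on $V_\alpha$ and on $X$.

\section{The manifolds of tensors with fixed rank and their tangent projections}
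\label{s3}

\subsection{Tree-based formats}

For an algebraic tensor $v\neq0$ and $\emptyset\neq\alpha\subsetneq D$, the
\emph{minimal subspace} is
$U_\alpha=\{(\id\otimes\psi)v:\psi\in V_{\alpha^c}^*\}$. Its dimension is the
\emph{$\alpha$-rank} of $v$. We put $U_D=\spn\{v\}$. Recall from \cite{Ha} that
$v\in U_\alpha\otimes U_{\alpha^c}$, that $\dim U_\alpha=\dim U_{\alpha^c}$,
and that
\begin{equation}\label{nest}
U_{\alpha\cup\beta}\subset U_\alpha\otimes U_\beta
\quad\text{for disjoint }\alpha,\beta.
\end{equation}

A \emph{dimension tree} $\T$ has root $D$ and leaves $\{1\},\dots,\{d\}$. Each
vertex $\alpha$ that is not a leaf is the disjoint union of its sons
$\beta\in S(\alpha)$, of which there are at least two. Thus $\T$ has at most
$2d-1$ vertices. Let $\kappa$ be the largest number of sons of a vertex.

Fix $v$, let $r_\alpha$ be its $\alpha$-rank, and let $r$ be the maximum of the
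$r_\alpha$ over $\alpha\in\T\setminus\{D\}$. We denote by $\M$ the set of
algebraic tensors with $\alpha$-rank $r_\alpha$ for all these $\alpha$. The
hierarchical format corresponds to binary trees ($\kappa=2$), and the Tucker
format to the tree whose root has $d$ sons. If $r=1$, then $\M$ is the
\emph{Hartree manifold} $\M_1$ of non-zero elementary tensors.

The \emph{tangent space} $\Z(v)$ is the set of derivatives at $v$ of
$\mathcal C^1$ curves in $X$ that lie in $\M$. The role of the smallest
singular value is played by
\[
\sigma(v):=\min_{\alpha\in\T\setminus\{D\}}
\dist\big(v,\{x:\text{the $\alpha$-rank of $x$ is less than }r_\alpha\}\big).
\]

For $\alpha\in\T\setminus\{D\}$ choose projections $P_\alpha$ from $V_\alpha$
onto $U_\alpha$ and $Q_\alpha$ from $V_{\alpha^c}$ onto $U_{\alpha^c}$. No
relation between these choices is required. Put
\[
N_\alpha=(\id-P_\alpha)(\id-Q_\alpha).
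\]
Its kernel is $U_\alpha\otimes V_{\alpha^c}+V_\alpha\otimes U_{\alpha^c}$,
whatever the choices.

\begin{lemma}\label{schur}
We have $\sigma:=\sigma(v)>0$. Let $P_\alpha$ and $Q_\alpha$ be Auerbach
projections and let $0<\delta\le\sigma/(2r^2)$. There is an $X$-valued map
$s_\alpha$, analytic near the ball $\|x-v\|\le\delta$, with the following
properties on this ball.
\begin{enumerate}
\item[(a)] $s_\alpha(v)=0$, $Ds_\alpha(v)=0$, and $s_\alpha$ is Lipschitz with
constant $24r^5\delta/\sigma$.
\item[(b)] $N_\alpha x=s_\alpha(x)$ if and only if $x$ is an element of rank
$r_\alpha$ of the algebraic product $V_\alpha\otimes V_{\alpha^c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(a_i,\varphi_i)$ and $(b_k,\psi_k)$ be the two Auerbach systems. Put
$A(x)_{ik}=(\varphi_i\otimes\psi_k)(x)$, so that $\|A(x)\|_2\le r\|x\|$ in the
spectral norm. We have $v=\sum A(v)_{ik}\,a_i\otimes b_k$, and $A(v)$ is
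invertible. So is $A(x)$ for $x$ near $v$, whence $\sigma>0$. Removing the last
singular value of $A(v)$ lowers the rank and changes $v$ by at most $r$ times
that value. Therefore $\|A(v)^{-1}\|_2\le r/\sigma$. On the ball we obtain
\[
\|A(x)^{-1}\|_2\le\frac{2r}{\sigma},\qquad
\|A(x)^{-1}-A(x')^{-1}\|_2\le\frac{4r^3}{\sigma^2}\|x-x'\|.
\]
Consider the skeleton approximation
\[
\hat x=\sum_{i,k}(A(x)^{-1})_{ki}\,(\id\otimes\psi_k)x\otimes(\varphi_i\otimes\id)x.
\]
It equals $x$ exactly when $x$ has rank $r_\alpha$. All contractions of
$x-\hat x$ with $\varphi_i$ or $\psi_k$ vanish, so
$x-\hat x=N_\alpha(x-\hat x)$. Thus (b) holds for
\[
s_\alpha(x):=N_\alpha\hat x=\sum_{i,k}(A(x)^{-1})_{ki}\,f_k(x)\otimes g_i(x),
\]
where $f_k=(\id-P_\alpha)(\id\otimes\psi_k)$ and
$g_i=(\id-Q_\alpha)(\varphi_i\otimes\id)$. These linear maps vanish at $v$ and
have norm at most $2r$. Hence $s_\alpha$ vanishes to second order at $v$, and
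its Lipschitz constant is at most
\[
r^2\Big(2\cdot\frac{2r}{\sigma}\cdot2r\delta\cdot2r
+\frac{4r^3}{\sigma^2}(2r\delta)^2\Big)\le\frac{24r^5\delta}{\sigma}.\qedhere
\]
\end{proof}

Set $P_D=0$ and $Q_D=\id$. Let $\Pi_\alpha=\prod_{\beta\in S(\alpha)}P_\beta$,
with $\Pi_\alpha=\id$ at the leaves. Enumerate the sons of each $\alpha$ as
$\beta_1,\beta_2,\dots$ and put
$K_{\beta_i}=Q_\alpha P_{\beta_1}\cdots P_{\beta_{i-1}}$.

For orthogonal projections, the next formula is the familiar one (see
\cite{KL2,LOV}). With the factors in the order shown, it remains valid when the
projections are not nested.

\begin{theorem}\label{projection}
The operator
\begin{equation}\label{P}
\PP=\sum_{\alpha\in\T}\Pi_\alpha(\id-P_\alpha)Q_\alpha
\end{equation}
is a projection from $X$ onto $\Z(v)$, and
\begin{equation}\label{IP}
\id-\PP=\sum_{\beta\in\T\setminus\{D\}}K_\beta N_\beta .
\end{equation}
For Auerbach projections, $\|\PP\|\le4dr^{\kappa+2}$.
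\end{theorem}

\begin{proof}
Put $R_\alpha=(\id-P_\alpha)Q_\alpha$, so that $R_D=\id$ and
$\id-P_\beta=R_\beta+N_\beta$. By \eqref{nest} we have
$\Pi_\alpha P_\alpha=P_\alpha$ and $K_\beta Q_\beta=Q_\beta$. If $\alpha$ is
not a leaf, it follows that
\[
R_\alpha-\Pi_\alpha R_\alpha=Q_\alpha(\id-\Pi_\alpha)
=\sum_{\beta\in S(\alpha)}K_\beta(\id-P_\beta)
=\sum_{\beta\in S(\alpha)}(R_\beta+K_\beta N_\beta).
\]
Summing over these $\alpha$ gives \eqref{IP}.

The term of index $\alpha$ in \eqref{P} has its range in
\[
F_\alpha=\Big(\bigotimes_{\beta\in S(\alpha)}U_\beta\Big)\otimes U_{\alpha^c}.
\]
Here the first factor is $V_j$ at a leaf $\{j\}$, and the second is absent at
the root. Let $\Theta$ be the continuous multilinear map that assembles a tensor
from its leaf vectors and transfer tensors \cite{Ha}. Write $v=\Theta(z_0)$
using bases of the minimal subspaces. Then $v=\sum_iu_i\otimes u_i'$ with bases
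$(u_i)$ of $U_\alpha$ and $(u_i')$ of $U_{\alpha^c}$. A variation of the
parameter at $\alpha$ moves the $u_i$ freely in the first factor of $F_\alpha$
and fixes the $u_i'$. Hence $D\Theta(z_0)$ has range $\sum_\alpha F_\alpha$.
Near $z_0$ the map $\Theta$ takes values in $\M$, because its values have ranks
at most $r_\alpha$ and $\sigma(v)>0$. Together with Lemma~\ref{schur} and
\eqref{IP}, this gives
\begin{equation}\label{chain}
\operatorname{Im}\PP\subset\sum_\alpha F_\alpha\subset\Z(v)
\subset\bigcap_\beta\operatorname{Ker}N_\beta\subset\operatorname{Ker}(\id-\PP).
\end{equation}
The last set lies in the first, so all five coincide. Finally, for Auerbach
projections each term of \eqref{P} has norm at most $r^\kappa(1+r)r$.
\end{proof}

Note that $v\in\Z(v)$, since $\M$ is a cone.

\begin{definition}
Let $\PP$ be any projection onto $\Z(v)$. A \emph{$\PP$-chart of radius $\rho$}
is a $\mathcal C^1$ map $G$ from $\{y\in\Z(v):\|y-v\|<\rho\}$ into $\M$ such
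that
\begin{enumerate}
\item[(C1)] $G(v)=v$ and $\PP G(y)=y$;
\item[(C2)] $G-\id$ is Lipschitz with constant one, and $DG(v)=\id$;
\item[(C3)] $G(\PP x)=x$ for all $x\in\M$ with $\|x-v\|<\rho/\|\PP\|$.
\end{enumerate}
\end{definition}

For $w\in\M$ with $\|w-v\|<\rho/\|\PP\|$, differentiation along curves yields
\begin{equation}\label{moving}
\Z(w)=DG(\PP w)\Z(v),\qquad z=DG(\PP w)\PP z\quad\text{for }z\in\Z(w).
\end{equation}

\begin{theorem}\label{chart}
The projection \eqref{P} formed with Auerbach projections has a chart of radius
$\sigma(v)/(192\,d\,r^{\kappa+5})$. Every other projection onto $\Z(v)$ has a
chart of some positive radius.
\end{theorem}

\begin{proof}
Let $\delta=\sigma(v)/(96\,d\,r^{\kappa+5})$ and $h=\sum_\beta K_\beta s_\beta$.
Since $\|K_\beta\|\le r^\kappa$, the map $h$ is Lipschitz with constant
$\frac12$ on $\|x-v\|\le\delta$. For $y\in\Z(v)$ with $\|y-v\|<\delta/2$, the
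equation $x=y+h(x)$ therefore has a unique solution $G(y)$ in that ball. The map
$G$ is analytic by the implicit function theorem. It fixes $v$ and satisfies
(C2). By \eqref{IP}, each $x\in\M$ in the ball satisfies $x=\PP x+h(x)$, which
proves (C3).

The derivative of $\PP\Theta$ at $z_0$ maps onto $\Z(v)$. By the
Lyusternik--Graves theorem, each $y\in\Z(v)$ near $v$ is therefore $\PP x$ for
some $x\in\M$ near $v$. For such $y$ we have $G(y)=x$, and so
\[
\PP G(y)=y,\qquad N_\beta G(y)=s_\beta(G(y))\quad\text{for all }\beta.
\]
By analyticity these identities hold on the whole domain of $G$. Thus $G(y)$ has
the ranks $r_\beta$. It is algebraic, because it is fixed by a finite-rank
projection in each direction $j$, hence by their product. So $G(y)\in\M$.

If $\PP'$ is another projection onto $\Z(v)$, then $\PP'G$ has derivative $\id$
at $v$. The map $G\circ(\PP'G)^{-1}$ is a $\PP'$-chart on a small ball.
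\end{proof}

\subsection{The Hartree manifold}

Let $v=\|v\|\bigotimes_ja_j$ with $\|a_j\|=1$. Choose $\varphi_j\in V_j^*$ with
$\|\varphi_j\|=\varphi_j(a_j)=1$. The operators $P_j=\varphi_j(\cdot)a_j$ are
commuting contractive projections on $X$. Apply Theorem~\ref{projection} to the
Tucker tree with $Q_j=\prod_{i\ne j}P_i$. It shows that
\begin{equation}\label{PH}
\PP_v=\prod_jP_j+\sum_j(\id-P_j)\prod_{i\ne j}P_i
=\sum_j\prod_{i\neq j}P_i-(d-1)\prod_jP_j
\end{equation}
is a projection onto $\Z(v)=\sum_jV_j\otimes\bigotimes_{i\ne j}a_i$.

The next result bounds the curvature of $\M_1$ independently of the order and of
the norm. Its proof uses random colourings, as in decoupling theory \cite{dPG}.

\begin{theorem}\label{hchart}
There is a $\PP_v$-chart $G$ of radius $\|v\|/100$, and
\[
\|DG(y)-\id\|\le100\,\|y-v\|/\|v\|.
\]
\end{theorem}

\begin{proof}
We may assume $\|v\|=1$. Write $y\in\Z(v)$ as $cv+z$, where
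$c=(\bigotimes_j\varphi_j)(y)$ and $z=\sum_jz_j\otimes\bigotimes_{i\ne j}a_i$
with $z_j\in\operatorname{Ker}\varphi_j$. The linear maps $y\mapsto c$ and
$y\mapsto z$ have norms at most $1$ and $2$. For $c\ne0$ put
\[
G(y)=c\bigotimes_j(a_j+z_j/c)=y+\sum_{k=2}^dc^{1-k}p_k(z),\qquad
p_k(z)=\sum_{|A|=k}\bigotimes_{j\in A}z_j\otimes\bigotimes_{j\notin A}a_j .
\]
Since $\PP_vp_k(z)=0$ for $k\ge2$, (C1) holds. Every elementary tensor on which
$\bigotimes_j\varphi_j$ does not vanish has the form $G(y)$, which gives (C3).

For $A\subset D$ let $z_A\in V_A$ be the contraction of $z$ with
$\bigotimes_{j\notin A}\varphi_j$, so that $z_\emptyset=0$. Then
$z_A=\sum_{j\in A}z_j\otimes\bigotimes_{i\in A\setminus\{j\}}a_i$ and
$\|z_A\|\le\|z\|$. Colour the indices independently and uniformly with $k$
colours, and let $A_1,\dots,A_k$ be the colour classes. A set of $k$ indices
receives all the colours with probability $k!/k^k$. Hence
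\[
p_k(z)=\frac{k^k}{k!}\,\mathbb E\,(z_{A_1}\otimes\dots\otimes z_{A_k}).
\]
It follows that $\|p_k(z)\|\le\e^k\|z\|^k$ and
$\|Dp_k(z)\|\le k\e^k\|z\|^{k-1}$.

Let $t=\|y-v\|<1/100$. Then $|c-1|\le t$ and $\|z\|\le2t$, so
$\eta:=\e\|z\|/c\le5.5\,t$. Therefore
\[
\|DG(y)-\id\|\le\sum_{k\ge2}\big((k-1)\eta^k+2\e k\eta^{k-1}\big)
\le13\eta\le100\,t .
\]
This also proves (C2).
\end{proof}

\begin{corollary}\label{curv}
If $\|\PP_v\|\le\Lambda$, then for all $w\in\M_1$ and $z\in\Z(w)$,
\[
\|z-\PP_vz\|\le200\Lambda^2\,\frac{\|w-v\|}{\|v\|}\,\|z\|.
\]
\end{corollary}

\begin{proof}
If $\|w-v\|<\|v\|/(100\Lambda)$, use \eqref{moving} and Theorem~\ref{hchart}.
Otherwise the right-hand side is at least $2\Lambda\|z\|\ge(1+\Lambda)\|z\|$.
\end{proof}

\section{The projection constant of the tangent space}\label{s4}

Throughout we write $\lambda(v):=\lambda(\Z(v),X)$.

\subsection{The Hartree manifold}

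\begin{theorem}\label{hartree}
Let $v\in\M_1$.
\begin{enumerate}
\item[(a)] We always have $\lambda(v)\le2d-1$.
\item[(b)] If $X$ has type $s>1$ with constant $\tau$, then
$\lambda(v)\le\|\PP_v\|\le\Lambda(s,\tau)$.
\item[(c)] If $X=\ell^p(\{1,\dots,n\}^d)$ with $p\in\{1,\infty\}$ and $n\ge d$,
and $v$ is constant, then $\lambda(v)=1+2(d-1)(1-1/n)^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statements (a) and (b) follow from \eqref{PH} and Lemma~\ref{pisier}.

For (c) we use the averaging argument that is classical for $d=2$ (see
\cite{LC}). The product of $d$ symmetric groups acts isometrically on $X$ and
preserves $\Z(v)$. Split each factor into the constants and the vectors of mean
zero. This decomposes $X$ into $2^d$ pairwise inequivalent irreducible
representations. So the only equivariant projection onto $\Z(v)$ is \eqref{PH},
with $P_j$ the mean in direction $j$. Averaging any projection over the group
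shows that this one has minimal norm.

Its matrix is symmetric, with entries $n^{-d}(nk-d+1)$, where $k$ is the number
of positions in which the two multi-indices agree. Each column has sum one, and
its negative entries have sum $-(d-1)(1-1/n)^d$. This gives the norm for $p=1$
and $p=\infty$.
\end{proof}

Thus, on the scale of $L^p$ norms, the constant is bounded in $d$ exactly when
$1<p<\infty$.

\subsection{Binary trees}

The next lower bound places inside a tangent space the diagonal subspace of
$\ell^2\oplus\ell^p$ studied by Rosenthal \cite{Ro}.

\begin{theorem}\label{trees}
Let $\T$ be any binary dimension tree.
\begin{enumerate}
\item[(a)] We always have $\lambda(v)\le4dr^4$, and the exponent of $d$ cannot
be lowered.
\item[(b)] Let $1<p<\infty$, $\theta=|1/2-1/p|$ and $X=\ell^p(\{1,2,3\}^d)$.
There is $v$ with $r=2$ and $\lambda(v)\ge c_p\,d^{\theta/2}$, where $c_p>0$
depends only on $p$.
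\end{enumerate}
\end{theorem}

\begin{proof}
Statement (a) follows from Theorems~\ref{projection} and~\ref{hartree}(c).

For (b), identify each factor $V$ with $L^p$ of the space $\{-1,1,*\}$ with
masses $\frac12,\frac12,1$. Let $a$ and $e$ be the indicator functions of
$\{-1,1\}$ and $\{*\}$. Let $f(\pm1)=\pm1$ and $f(*)=0$. For $m>0$, to be chosen
later, put
\[
g=f+me,\qquad y=2^{-1/p}\big(a\otimes a+e\otimes g/\|g\|\big).
\]
Then $\|y\|=1$. The minimal subspaces of $y$ are $U=\spn\{a,e\}$ and
$U'=\spn\{a,g\}$.

Pair the leaves, working from the bottom of $\T$ to the top: whenever both sons
of a vertex contain an unpaired leaf, pair these two leaves. We obtain
$n=\lfloor d/2\rfloor$ pairs. At each vertex $\alpha$ with sons
$\beta_1,\beta_2$, the partition into $\beta_1$, $\beta_2$ and $\alpha^c$
separates at most one pair.

Let $v$ be the product of one copy of $y$ for each pair, and of $a$ for the
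remaining leaf if $d$ is odd. Then $r=2$. For $x\in V\otimes V$, let $[x]_i$ be
the tensor obtained from $v$ by replacing the $i$-th copy of $y$ by $x$. By
\eqref{chain}, $\Z(v)$ is the sum of the spaces $[V\otimes U'+U\otimes V]_i$ and
of the variations of the remaining leaf.

Let $Y=\ell^2_n\oplus\ell^p_n$, with the sum norm, and define
\[
\iota:Y\to X,\qquad\iota(b,c)=\sum_ib_i[f\otimes f]_i+\sum_ic_i[f\otimes e]_i .
\]
The functions $[f\otimes f]_i$ vanish outside the support of $v$. Under the
probability density $|v|^p$, the quotients $[f\otimes f]_i/v$ are independent,
symmetric and bounded by $2$. By Khintchine's inequality the first sum has norm
at most $C_p\|b\|_2$. The functions $[f\otimes e]_i$ have disjoint supports,
because $f\otimes e$ and $y$ do. So the second sum has norm $\|c\|_p$, and
$\|\iota\|$ is bounded in terms of $p$ only.

Repeat this construction in the dual space $L^{p'}$, with
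$|y|^{p-1}\operatorname{sign}y$ in place of $y$, and take the adjoint. We obtain
$\pi:X\to Y$, again with norm bounded in terms of $p$ only. Integration against
$f$ annihilates $U$. Hence $f\otimes f$ and $f\otimes e$ annihilate
$U\otimes V$, which contains $y$. They also annihilate $V\otimes a$, and their
values at $x\otimes g$ are $\int xf$ and $m\int xf$. With
$E=\{(b,mb):b\in\mathbb R^n\}$, it follows that
\[
\pi\iota=\id,\qquad\pi\Z(v)\subset E,\qquad\iota E\subset\Z(v).
\]
So $\pi\PP\iota$ is a projection onto $E$ whenever $\PP$ is a projection onto
$\Z(v)$.

It remains to bound $\lambda(E,Y)$ from below. After averaging over signed
permutations, a projection onto $E$ has the form
\[
(b,c)\mapsto(x,mx),\qquad x=tb+(1-t)c/m,
\]
for some $t\in\mathbb R$. Let $k_1$ and $k_2$ be the norms of the identity maps
$\ell^2_n\to\ell^p_n$ and $\ell^p_n\to\ell^2_n$, so that $k_1k_2=n^\theta$. The
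projection has norm at least $\max(|t|mk_1,|1-t|k_2/m)$. For
$m=\sqrt{k_2/k_1}$ this is at least $\frac12n^{\theta/2}$.
\end{proof}

\subsection{The Tucker format}

\begin{theorem}\label{tucker}
Let $\T$ be the Tucker tree and let $\lambda_j=\lambda(U_j,V_j)$. Then
\[
\lambda(v)\ge\frac1{2dr}\prod_{j\in D}\lambda_j .
\]
If $X$ is uniform, then also $\lambda(v)\le\prod_j\lambda_j+2dr^2$.
\end{theorem}

\begin{proof}
Let $U=\bigotimes_jU_j$ and let $S$ be a projection from $X$ onto $U$. For
$0<c_j<\lambda_j$, take operators $A_j$ from Lemma~\ref{trace}. Their tensor
product $A$ maps $U$ into $U$. By Definition~\ref{reasonable} it has the form
$\sum_i\psi_i(\cdot)x_i$ with $\sum_i\|\psi_i\|\|x_i\|\le1$. Hence
\[
\prod_jc_j<\tr(A|_U)=\tr(SA|_U)=\sum_i\psi_i(Sx_i)\le\|S\|,
\]
and so $\lambda(U,X)\ge\prod_j\lambda_j$.

By \eqref{chain}, $\Z(v)=U+\sum_jV_j\otimes U_{\{j\}^c}$. Take Auerbach
projections $P_j$. On each summand, $\prod_jP_j$ agrees with
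$\sum_jP_j-(d-1)\id$. It therefore projects $\Z(v)$ onto $U$ with norm at most
$2dr$. Thus $\lambda(U,X)\le2dr\,\lambda(v)$.

For the upper bound, use \eqref{P} with projections $P_j$ of minimal norm
$\lambda_j\le r$ and with Auerbach projections $Q_j$.
\end{proof}

\begin{corollary}\label{curse}
Let $V$ be a Banach space of dimension at least three whose norm does not come
from an inner product. There are $c>1$ and $a,b\in V$ with the following
property. In every reasonable tensor Banach space with $V_1=\dots=V_d=V$, the
tensor $v=a^{\otimes d}+b^{\otimes d}$, of Tucker rank $(2,\dots,2)$, satisfies
$\lambda(v)\ge c^d/(4d)$.
\end{corollary}

\begin{proof}
By Kakutani's theorem \cite{Ka}, $V$ contains a plane $U=\spn\{a,b\}$ that is
not the range of a projection of norm one. Minimal projections onto
finite-dimensional subspaces exist, so $c=\lambda(U,V)>1$. All the $U_j$ equal
$U$.
\end{proof}

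In any binary tree format, the same tensor satisfies $\lambda(v)\le64d$.

\section{On the quasi-optimality of the Dirac--Frenkel principle}\label{s5}

\subsection{Quasi-optimal model reduction}

A reduced model replaces $\dot u=F(t,u)$ by $\dot w=\Phi(w,F(t,w))$. As in
\cite{KL1}, we first test it on right-hand sides that do not depend on the
state, so that $F=\dot u(t)$ for a given curve $u$.

\begin{definition}
A \emph{reduction rule} at $v\in\M$ is a continuous map
$\Phi:\mathcal U\times X\to X$ with $\Phi(w,F)\in\Z(w)$, where $\mathcal U$ is a
neighbourhood of $v$ in $\M$. It is \emph{$C$-quasi-optimal at $v$} if there is
$\ell>0$ with the following property. For each $\mathcal C^1$ curve
$u:[0,T]\to X$ of length at most $\ell$ with $u(0)=v$, the problem
\begin{equation}\label{red}
\dot w=\Phi(w,\dot u),\qquad w(0)=v,
\end{equation}
has a $\mathcal C^1$ solution on $[0,T]$ such that
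\[
\max_t\|w(t)-u(t)\|\le C\max_t\dist(u(t),\M).
\]
\end{definition}

For linear Petrov--Galerkin methods it is well known that the quasi-optimality
constant is $\|\id-\PP\|$ (see, e.g., \cite{St}). In the dynamical problem,
linearity itself is forced.

\begin{theorem}\label{rigid}
Let $\Phi$ be a reduction rule at $v$.
\begin{enumerate}
\item[(a)] Suppose that $\Phi(v,\cdot)$ is not linear, and let $\ell>0$. Then
there are $T,c>0$ and $\mathcal C^1$ curves $u_n:[0,T]\to X$ with $u_n(0)=v$,
uniformly bounded speeds and lengths at most $\ell$, such that $u_n\to v$
uniformly, while for large $n$ every solution $w_n$ of \eqref{red} on $[0,T]$
satisfies $\max_t\|w_n-u_n\|\ge c$.
\item[(b)] If $\Phi$ is $C$-quasi-optimal at $v$, then $\PP=\Phi(v,\cdot)$ is a
projection onto $\Z(v)$ and $\|\id-\PP\|\le C$.
\item[(c)] Conversely, for each projection $\PP$ onto $\Z(v)$ with chart $G$,
the rule $(w,F)\mapsto DG(\PP w)\PP F$ is $C$-quasi-optimal at $v$ for all
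$C>\|\id-\PP\|$.
\end{enumerate}
In particular, the infimum of the quasi-optimality constants at $v$ lies between
$\lambda(v)-1$ and $\lambda(v)+1$.
\end{theorem}

\begin{proof}
(a) Suppose that $\int_0^1\Phi(v,\dot\gamma)\,dt=0$ for all $1$-periodic
$\mathcal C^1$ curves $\gamma$. Take for $\dot\gamma$ mollifications of a
periodic step function of mean zero. By dominated convergence,
\[
\sum_it_i\Phi(v,F_i)=0\quad\text{whenever }t_i>0\text{ and }\sum_it_iF_i=0 .
\]
Sums of two terms show that $\Phi(v,\cdot)$ is homogeneous, and sums of three
terms then show that it is additive. This contradicts the hypothesis.

Hence there is a periodic $\gamma$ with $\gamma(0)=0$ and
$b:=\int_0^1\Phi(v,\dot\gamma)\,dt\neq0$. Choose $T$ with
$T\max\|\dot\gamma\|\le\ell$, and put $u_n(t)=v+\frac Tn\gamma(nt/T)$. If no
$c$ has the stated property, then along a subsequence there are solutions $w_n$
that converge uniformly to $v$. Since $\dot\gamma$ has compact range,
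\[
w_n(T)-v=\int_0^T\Phi\big(w_n(t),\dot\gamma(nt/T)\big)\,dt\longrightarrow Tb\ne0,
\]
which is absurd.

(b) By (a), $\PP$ is linear, and it is continuous. Take $u(t)=v+tF$ on $[0,T]$
and let $T\to0$. Then $\dist(u(t),\M)\le T\|F\|$. So the solution stays within
$O(T)$ of $v$, and $w(T)=v+T\PP F+o(T)$. This gives $\|F-\PP F\|\le C\|F\|$. If
$F\in\Z(v)$, the distance to $\M$ is $o(T)$, and we obtain $\PP F=F$.

(c) For short curves, $w=G(\PP u)$ solves \eqref{red}. For $x\in\M$ near $v$,
(C3) gives
\[
u-w=(\id-\PP)(u-x)+(G-\id)(\PP x)-(G-\id)(\PP u).
\]
The Lipschitz constant of $G-\id$ on a ball around $v$ tends to zero with the
radius. Now take $\ell$ small and let $\|u(t)-x\|$ tend to $\dist(u(t),\M)$.
\end{proof}

All the bounds of Sect.~\ref{s4} are therefore bounds on quasi-optimality
constants. For instance, in the setting of Corollary~\ref{curse}, no reduction
rule for the Tucker format has a subexponential constant.

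We turn to the two rules of \cite{FHN}. The metric projection minimises
$\|F-z\|$ over $z\in\Z(w)$. The generalised projection minimises
$\|z\|^2-2\langle z,JF\rangle$, where $J$ is the normalised duality mapping.

\begin{corollary}\label{metric}
Let $X$ be uniformly convex and uniformly smooth. Assume that $\dim V_1\ge3$,
that $\dim V_2\ge2$, and that the norm of $V_1$ does not come from an inner
product. Then there is $v\in\M_1$ at which the conclusion of
Theorem~\ref{rigid}(a) holds for both the metric and the generalised projection.
This applies to $L^p([0,1]^d)$ for $1<p<\infty$, $p\ne2$.
\end{corollary}

\begin{proof}
Both rules are continuous. Indeed, let $w_n\to w$ and $F_n\to F$, and let $z_n$
be the corresponding minimisers, which are bounded. By \eqref{moving} for a
chart at $w$, we have $z_n-\PP_wz_n\to0$, and $\PP_wz_n$ is a minimising
sequence for the limit problem. It converges by uniform convexity.

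Write $x\perp a$ if $\|x+ta\|\ge\|x\|$ for all $t$. Equivalently, some norming
functional of $x$ vanishes at $a$. For both rules, $\Phi(v,F)=0$ if and only if
$F\perp z$ for all $z\in\Z(v)$.

By a theorem of James \cite{Ja}, in dimension at least three the relation
$\perp$ is additive in its left argument only in inner product spaces. So there
are $x,x',a_1\in V_1$ with $x\perp a_1$, $x'\perp a_1$ and
$x+x'\not\perp a_1$. Choose non-zero $y,a_2\in V_2$ with $y\perp a_2$, and a
non-zero elementary tensor $a$ in the remaining directions, if there are any.
Put
\[
v=a_1\otimes a_2\otimes a,\qquad F=x\otimes y\otimes a,\qquad F'=x'\otimes y\otimes a .
\]
The tensor $F$ is normed by a product functional whose first two factors vanish
at $a_1$ and $a_2$. This functional annihilates $\Z(v)$, so $\Phi(v,F)=0$.
Likewise $\Phi(v,F')=0$. But $F+F'\not\perp a_1\otimes y\otimes a$, and this
last tensor lies in $\Z(v)$. Hence $\Phi(v,F+F')\ne0$.
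\end{proof}

\begin{remark}
The lower bounds also apply to stable rank truncation. Let $X$ be reflexive, and
let $R$ be a $C$-Lipschitz map from a neighbourhood of $v$ in $X$ into $\M$ that
fixes the points of $\M$. By (C2) and (C3), the weak limit of $(R(v+tx)-v)/t$,
along an ultrafilter with $t\to0$, is a $C$-Lipschitz retraction of $X$ onto
$\Z(v)$. By a theorem of Lindenstrauss \cite[Chapter~7]{BL}, a reflexive
subspace that is a $C$-Lipschitz retract is the range of a projection of norm at
most $C$. Thus $C\ge\lambda(v)$.
\end{remark}

\subsection{An error bound with explicit constants}

From now on $F:[0,T]\times X\to X$ is continuous, and Lipschitz in its second
argument with constant $L$. The curve $u\in\mathcal C^1([0,T],X)$ solves
$\dot u=F(t,u)$. The rule of Theorem~\ref{rigid}(c) leads to the
Petrov--Galerkin problem
\begin{equation}\label{PG}
w(t)\in\M,\qquad\PP\big(\dot w-F(t,w)\big)=0,\qquad w(0)=v .
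\end{equation}

\begin{theorem}\label{local}
Let $\|\PP\|\le\Lambda$ and let $G$ be a $\PP$-chart of radius $\rho$. Put
$\varepsilon=\max\{\|u(0)-v\|,\max_t\dist(u(t),\M)\}$ and assume that
\[
\max_t\|u(t)-v\|+5\Lambda\e^{2\Lambda LT}\varepsilon<\rho/\Lambda .
\]
Then \eqref{PG} has a unique solution on $[0,T]$ in the range of $G$, and
\[
\|w(t)-u(t)\|\le5\Lambda\e^{2\Lambda Lt}\varepsilon .
\]
For binary trees one can take $\Lambda=4dr^4$ and $\rho=\sigma(v)/(192dr^7)$.
For the Hartree manifold in a space of type $s>1$ with constant $\tau$, one can
take $\Lambda=\Lambda(s,\tau)$ and $\rho=\|v\|/100$.
\end{theorem}

\begin{proof}
With $w=G(y)$, the problem becomes $\dot y=\PP F(t,G(y))$, $y(0)=v$, which has a
unique maximal solution. Let $x\in\M$ be an almost best approximation of $u(t)$.
Then $x=G(\PP x)$ by (C3), and $\|w-x\|\le2\|\PP(w-x)\|$ by (C2). Hence
\begin{equation}\label{split}
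\|w-u\|\le(1+2\Lambda)\dist(u,\M)+2\|\PP(w-u)\| .
\end{equation}
Moreover,
$\|\PP(w-u)(t)\|\le\Lambda\varepsilon+\Lambda L\int_0^t\|w-u\|$. Gronwall's
lemma gives the estimate. By the hypothesis,
$\|y-v\|\le\Lambda\|w-v\|$ then stays below a number smaller than $\rho$, so the
solution extends to $[0,T]$. The constants come from
Theorems~\ref{projection}, \ref{chart}, \ref{hchart} and~\ref{hartree}.
\end{proof}

\subsection{The time-dependent Hartree method}

Assume now that the duality mapping $J:X\to X^*$ is single-valued and Lipschitz
with constant $K$. For $2\le p<\infty$ this holds with $K=p-1$ in $L^p$ and in
the Schatten class, by the smoothness inequalities in \cite{BCL}. The assumption
implies
\[
\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K\|y\|^2 .
\]
So $X$ is uniformly smooth, hence reflexive, and has type $2$ with constant
$\sqrt K$. Put $\Lambda=\Lambda(2,\sqrt K)$.

Norming functionals are now unique, so \eqref{PH} defines $\PP_v$ on all of
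$\M_1$. We consider the reduced model
\begin{equation}\label{TDH}
\dot v=\PP_vF(t,v),\qquad v(0)=v_0\in\M_1 .
\end{equation}
For $v=c\bigotimes_ja_j$, with unit vectors $a_j$ and their norming functionals
$\varphi_j$, it consists of the mean-field equations
\[
\dot c=\Big(\bigotimes_j\varphi_j\Big)F(t,v),\qquad
c\,\dot a_j=(\id-P_j)\Big(\id_j\otimes\bigotimes_{i\ne j}\varphi_i\Big)F(t,v).
\]
In a Hilbert space this is the classical method. Since $\PP_v^*Jv=Jv$, we have
$\frac{d}{dt}\|v\|^2=2\langle F(t,v),Jv\rangle$. Thus the model inherits
conservation or dissipation of the norm from the vector field.

\begin{lemma}\label{lip}
Let $\Gamma=200\Lambda^3(1+2K)$. For all $v,w\in\M_1$,
\[
\|\PP_w-\PP_v\|\le\Gamma\,\|w-v\|/\|v\| .
\]
\end{lemma}

\begin{proof}
We have $\PP_w-\PP_v=(\id-\PP_v)\PP_w-\PP_v(\id-\PP_w)$. By
Corollary~\ref{curv}, the first term has norm at most
$200\Lambda^3\|w-v\|/\|v\|$.

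For the second term we pass to adjoints. Give the algebraic product of the
$V_j^*$, $j\in\alpha$, the norm of $V_\alpha^*$, and complete it. By reflexivity
and the Hahn--Banach theorem, each functional on this space is given by an
element of $V_\alpha$ of the same norm. So these spaces satisfy
Definition~\ref{reasonable}.

The functional $v^*=J(v/\|v\|)=\bigotimes_j\varphi_j$ lies on the Hartree
manifold of this dual space. The adjoint $\PP_v^*$ maps $X^*$ into $\Z(v^*)$,
and it restricts to the projection \eqref{PH} at $v^*$ with norming functionals
$a_j$. The same holds for $w$. Corollary~\ref{curv}, applied at $w^*$, gives
\[
\|(\id-\PP_w^*)\PP_v^*\|\le200\Lambda^3\|v^*-w^*\|
\le400\Lambda^3K\,\|w-v\|/\|v\| .\qedhere
\]
\end{proof}

We can now extend the Hilbert space estimate of \cite{Lu} to this setting, for
Lipschitz vector fields.

\begin{theorem}[Time-dependent Hartree method, uniformly in the order]
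\label{global}
There are $C,c_0>0$, depending only on $K$, with the following property. Assume
that $\|u(t)\|\ge\nu>0$ and $\|\dot u(t)\|\le\mu$ on $[0,T]$. Put
$\delta(t)=\dist(u(t),\M_1)$, $\gamma=C(L+\mu/\nu)$ and
\[
\varepsilon(t)=C\Big(\delta(t)+\e^{\gamma t}\|u(0)-v_0\|
+\gamma\int_0^t\e^{\gamma(t-s)}\delta(s)\,ds\Big).
\]
If $\varepsilon(t)\le c_0\nu$ on $[0,T]$, then \eqref{TDH} has a unique solution
on $[0,T]$, and
\[
\|v(t)-u(t)\|\le\varepsilon(t).
\]
\end{theorem}

\begin{proof}
Take $C=6\Gamma\Lambda$ and $c_0=1/(2000\Lambda)$. By \eqref{moving}, near $v_0$
the problem is equivalent to $\dot y=\PP_{v_0}\PP_{G(y)}F(t,G(y))$, where $G$ is
the chart of Theorem~\ref{hchart}. By Lemma~\ref{lip} this equation is locally
Lipschitz. Hence there is a unique maximal solution.

Put $E(t)=\|v(t)-u(t)\|$, and consider an initial interval on which
$E\le2c_0\nu$. There $\|v\|\ge\nu/2$. Every $x\in\M_1$ with $\|u-x\|\le E$
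satisfies $\|x-v\|\le2E<\|v\|/(100\Lambda)$. Using the chart at $v(t)$ as in
\eqref{split}, we obtain
\[
E\le(1+2\Lambda)\delta+2\|g\|,\qquad g:=\PP_v(v-u).
\]
Since $\PP_v$ is a linear projection,
$\PP_v(\dot v-\dot u)=\PP_v(F(t,v)-F(t,u))$. Also
$\|\dot v\|\le\Lambda(\mu+L\nu)$. By Lemma~\ref{lip}, the upper right derivative
of $\|g\|$ is at most
\[
\Gamma\frac{\|\dot v\|}{\|v\|}E+\Lambda LE
\le3\Gamma\Lambda(L+\mu/\nu)E=\frac\gamma2E .
\]
Therefore
\[
E(t)\le(1+2\Lambda)\delta(t)+2\Lambda E(0)+\gamma\int_0^tE(s)\,ds ,
\]
and Gronwall's lemma yields $E\le\varepsilon\le c_0\nu$. So $E$ never reaches
$2c_0\nu$. Along the solution the chart radii are bounded below, while the
speeds and the Lipschitz constants are bounded above. The local existence time
is thus bounded below, and the solution extends to $[0,T]$.
\end{proof}

\subsection{Concluding Remarks}

In a Hilbert space every tangent space has projection constant one, so this
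quantity does not distinguish between tensor formats. In $L^p$ with
$1<p<\infty$ and $p\ne2$, it separates the Hartree, hierarchical and Tucker
formats, and by Theorem~\ref{rigid} no choice of continuous reduction rule
removes the separation.

Two questions are not settled here. The first is the exact exponent in
Theorem~\ref{trees}(b). For bounded ranks and bounded dimensions of the factors
we have $\dim\Z(v)=O(d)$. Lewis's bound $\lambda(U,L^p)\le(\dim U)^\theta$
\cite{Le} then places the exponent between $\theta/2$ and $\theta$. The second
concerns unbounded generators, which our error bounds do not cover. We also note
that Theorem~\ref{global} removes $d$ from the constants of the method only. The
data $L$ and $\mu$ of a particular equation may still depend on $d$.

\begin{thebibliography}{99}\small

\bibitem{BEU} M. Bachmayr, H. Eisenmann and A. Uschmajew, Dynamical low-rank
tensor approximations to high-dimensional parabolic problems: existence and
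convergence of spatial discretizations, arXiv:2308.16720.

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and
smoothness inequalities for trace norms, \emph{Invent. Math.} 115 (1994).

\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear
Functional Analysis}, Vol.~1, Amer. Math. Soc., 2000.

\bibitem{Bo} J. Bourgain, Walsh subspaces of $L^p$-product spaces,
\emph{S\'eminaire d'Analyse Fonctionnelle 1979--1980}, \'Ecole Polytechnique.

\bibitem{Dek} A. Dektor, Collocation methods for nonlinear differential
equations on low-rank manifolds, arXiv:2402.18721.

\bibitem{dPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling}, Springer,
1999.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear
Evolution Equations}, Springer, 2000.

\bibitem{FHN} A. Falc\'o, W. Hackbusch and A. Nouy, On the Dirac--Frenkel
variational principle on tensor Banach spaces, \emph{Found. Comput. Math.} 19
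(2019); arXiv:1610.09865.

\bibitem{FHN2} A. Falc\'o, W. Hackbusch and A. Nouy, Geometry of tree-based
tensor formats in tensor Banach spaces, arXiv:2011.08466.

\bibitem{JMSC} J. Guth Jarkovsk\'y, A. Moln\'ar, N. Schuch and J. I. Cirac,
Efficient description of many-body systems with matrix product density
operators, arXiv:2003.12418.

\bibitem{Ha} W. Hackbusch, \emph{Tensor Spaces and Numerical Tensor Calculus},
Springer, 2012.

\bibitem{Ja} R. C. James, Inner products in normed linear spaces, \emph{Bull.
Amer. Math. Soc.} 53 (1947).

\bibitem{Ka} S. Kakutani, Some characterizations of Euclidean space,
\emph{Japan. J. Math.} 16 (1939).

\bibitem{KL1} O. Koch and C. Lubich, Dynamical low-rank approximation,
\emph{SIAM J. Matrix Anal. Appl.} 29 (2007).

\bibitem{KL2} O. Koch and C. Lubich, Dynamical tensor approximation, \emph{SIAM
J. Matrix Anal. Appl.} 31 (2010).

\bibitem{Kw} S. Kwapie\'n, On Hoeffding decomposition in $L_p$, \emph{Illinois
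J. Math.} 54 (2010).

\bibitem{Le} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia
Math.} 63 (1978).

\bibitem{LC} W. A. Light and E. W. Cheney, \emph{Approximation Theory in Tensor
Product Spaces}, Lecture Notes in Math. 1169, Springer, 1985.

\bibitem{Lu} C. Lubich, On variational approximations in quantum molecular
dynamics, \emph{Math. Comp.} 74 (2005).

\bibitem{LOV} C. Lubich, I. V. Oseledets and B. Vandereycken, Time integration
of tensor trains, \emph{SIAM J. Numer. Anal.} 53 (2015).

\bibitem{LRSV} C. Lubich, T. Rohwedder, R. Schneider and B. Vandereycken,
Dynamical approximation by hierarchical Tucker and tensor-train tensors,
\emph{SIAM J. Matrix Anal. Appl.} 34 (2013).

\bibitem{Os} A. I. Osinsky, Tensor trains approximation estimates in the
Chebyshev norm, \emph{Zh. Vychisl. Mat. Mat. Fiz.} 59 (2019), 211--216.

\bibitem{Pi} G. Pisier, Holomorphic semi-groups and the geometry of Banach
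spaces, \emph{Ann. of Math.} 115 (1982).

\bibitem{Ro} H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by
sequences of independent random variables, \emph{Israel J. Math.} 8 (1970).

\bibitem{Sav} D. V. Savostyanov, Quasioptimality of maximum-volume cross
interpolation of tensors, arXiv:1305.1818.

\bibitem{St} A. Stern, Banach space projections and Petrov--Galerkin estimates,
\emph{Numer. Math.} 130 (2015).

\end{thebibliography}

\end{document}
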